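# Trust–Region Interior–Point SQP Algorithms with Unbounded Hessian Approximations and Multiplier Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first–order convergence theorem of Dennis, Heinkenschloss, and Vicente for trust–region interior–point SQP algorithms requires bounded Hessian approximations and bounded multiplier estimates. Both requirements are removed here. The remaining hypotheses are smooth bounded problem functions, a uniformly invertible state Jacobian, and bounded scalings. If $M_k,\Lambda_k\ge1$ are nondecreasing bounds for the two sequences, then the KKT residual has limit inferior zero provided that

$$\sum_k\frac{1}{M_k^{8/5}\,\Lambda_k^{2}\,(M_k+\Lambda_k)^{7/5}\,\log(M_k+\Lambda_k)}=\infty .$$

This condition is exact for the class of algorithms. Whenever the series converges, there are admissible steps, Hessians of size $O(M_k)$, and multipliers of size $O(\Lambda_k)$ that keep the residual away from zero on a problem in six variables. Matching upper and lower iteration bounds are also proved. For bounded sequences, the worst–case number of iterations needed to reach residual $\epsilon$ is of order $\epsilon^{-4}\log(1/\epsilon)$.

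**Keywords.** nonlinear programming, SQP, trust–region methods, interior–point algorithms, unbounded multipliers, unbounded Hessians, worst–case complexity.

**AMS subject classifications.** 49M37, 90C30, 90C60

## 1. Introduction

We consider the problem

$$\begin{array}{rl}\text{minimize}& f(y,u)\\ \text{subject to}& C(y,u)=0,\quad a\le u\le b,\end{array}\tag{1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and $C:\mathbb R^n\to\mathbb R^m$. Components of $a$ and $b$ may be infinite, and $x=(y,u)$.

Dennis, Heinkenschloss, and Vicente [4] introduced a family of trust–region interior–point (TRIP) SQP algorithms for (1). It combines the Coleman–Li scaling [1], the composite–step framework of Dennis, El–Alem, and Maciel [3], and the penalty update of El–Alem [8]. Their main result [4, Theorem 6.2] is that the Karush–Kuhn–Tucker (KKT) residual tends to zero along a subsequence. The Hessian approximations $H_k$ and the multiplier estimates $\lambda_k$ may be chosen freely, but they must stay bounded.

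Later work on this framework added second–order and local results [5], dropped regularity of the constraints [9], and allowed nonmonotone penalty parameters [10] or inexact linear algebra [11], [12]. To our knowledge, all of these global theories keep both boundedness assumptions.

More is known when the merit function is fixed. For unconstrained problems, Powell [14] proved convergence if $\sum 1/M_k=\infty$, where $M_k=1+\max_{j\le k}\|H_j\|$. Toint [16] and Yuan [17] allowed growing Hessians for convex constraints and composite functions, respectively. Iteration bounds with growing Hessians appear in [7] and [13]. For other methods for equality constraints, bounds of order $\epsilon^{-2}$ are given in [2] and [15], and of order $\epsilon^{-3/2}$, with cubic models, in [6].

We determine how fast the two sequences may grow in the TRIP SQP algorithms. Let $M_k,\Lambda_k\ge1$ be nondecreasing bounds for the Hessians and the multipliers, and put $K_k=M_k+\Lambda_k$. Under the other hypotheses of [4], its convergence theorem remains true if

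$$\sum_{k=0}^\infty\frac1{M_k^{8/5}\Lambda_k^2K_k^{7/5}\log K_k}=\infty .\tag{2}$$

If (2) fails, some member of the family fails with Hessians and multipliers of these orders. For $M_k=(k+1)^\varphi$ and $\Lambda_k=(k+1)^\psi$ with $\varphi,\psi\ge0$, condition (2) reads

$$3\varphi+2\psi\le1\qquad\text{and}\qquad 8\varphi+17\psi\le5 .$$

Thus the Hessians alone may grow like $k^{1/3}$, the multipliers alone like $k^{5/17}$, and both together like $k^{1/5}$. None of these exponents can be raised, so Powell's condition does not carry over. The reason is that the multiplier term in the predicted decrease can cancel the tangential decrease without causing a penalty increase. The proofs are quantitative, and they also give the exact order of the worst–case iteration count in the bounded case.

Our notation follows [4]. The Jacobian of $C$ is $J$, the Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, and norms are Euclidean. A subscript $k$ means evaluation at the $k$–th iterate, and $h_k=\|C_k\|$.

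Sections 2–4 recall the algorithms and state the assumptions. Section 5 proves the iteration bound and the sufficiency of (2). Section 6 shows that both are sharp. Section 7 contains a short example, and Section 8 our conclusions.

## 2. Structure of the problem and first–order conditions

Write $J=(C_y\;\;C_u)$ with $C_y$ nonsingular, and define

$$W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I_{n-m}\end{pmatrix},\qquad g(x)=W(x)^T\nabla f(x).$$

Then $JW=0$, and $g$ is the reduced gradient. For any $g\in\mathbb R^{n-m}$, let $D(u,g)$ be the diagonal matrix with

$$D(u,g)_{ii}=\begin{cases}b_i-u_i&\text{if } g_i<0\text{ and }b_i<+\infty,\\ u_i-a_i&\text{if } g_i\ge0\text{ and }a_i>-\infty,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

A point with $a\le u\le b$ is a KKT point exactly when $C(x)=0$ and $D(u,g(x))g(x)=0$; see [4, Section 3]. With $D_k=D(u_k,g_k)$, the residual used in the stopping test and in the main theorem of [4] is

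$$\chi_k=\|C_k\|+\|D_kg_k\|.$$

## 3. Decomposition of the step

The iterates satisfy $a<u_k<b$. Given a radius $\delta_k$, the trial step is $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$.

**3.1. The quasi–normal component.** The $u$ part of $s_k^{\mathsf n}$ is zero. For fixed $r,\kappa_1,\kappa_2,\kappa_3>0$ it is required that

$$\|s_k^{\mathsf n}\|\le\min\{\kappa_1h_k,r\delta_k\},\qquad V_k:=h_k^2-\|J_ks_k^{\mathsf n}+C_k\|^2\ge\kappa_2h_k\min\{\kappa_3h_k,r\delta_k\}.\tag{4}$$

**3.2. The tangential component.** This component is $s_k^{\mathsf t}=W_k(s_k)_u$, so that $J_ks_k=J_ks_k^{\mathsf n}$. For a symmetric matrix $H_k$, put

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,\qquad \bar g_k=g_k+W_k^TH_ks_k^{\mathsf n},\qquad \bar D_k=D(u_k,\bar g_k).$$

Let $S_k$ be nonsingular, for instance $I$ or $\bar D_k$. The length of $s=s_k^{\mathsf n}+W_ks_u$ is measured by

$$norm(s)=\max\{\|s_k^{\mathsf n}\|/r,\ \|S_k^{-1}s_u\|\}\qquad\text{or}\qquad norm(s)=\|(s_y,S_k^{-1}s_u)\|.$$

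The first choice is the decoupled approach. The second is the coupled approach, in which $r<1$. The step must satisfy

$$norm(s)\le\delta_k,\qquad \sigma_k(a-u_k)\le s_u\le\sigma_k(b-u_k),\tag{5}$$

where $\sigma_k\in[\sigma,1)$. For a fixed $\beta>0$, it must also give the fraction of Cauchy decrease

$$T_k:=q_k(s_k^{\mathsf n})-q_k(s_k)\ge\beta\max\left\{q_k(s_k^{\mathsf n})-q_k(s):\ s_u\in \operatorname{span}\{\bar D_k^2\bar g_k\},\ (5)\text{ holds}\right\}.\tag{6}$$

In particular, $T_k\ge0$.

## 4. Outline of the algorithms and general assumptions

Steps are judged by $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. For a trial multiplier $\lambda_k^+$, the actual and predicted decreases are

$$\begin{aligned}ared(s_k;\rho)&=L(x_k,\lambda_k;\rho)-L(x_k+s_k,\lambda_k^+;\rho),\\ pred(s_k;\rho)&=T_k+E_k+\rho V_k,\end{aligned}\tag{7}$$

where $E_k=q_k(0)-q_k(s_k^{\mathsf n})-(\lambda_k^+-\lambda_k)^T(J_ks_k+C_k)$. We write $ared_k$ and $pred_k$ for their values at $\rho=\rho_k$.

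ALGORITHM 4.1 (TRIP SQP algorithms [4, Algorithm 5.1]).

1. Choose $x_0$ with $a<u_0<b$, and choose $\lambda_0$. Fix $\rho_{-1}\ge1$, $\alpha_1,\eta_1,\sigma\in(0,1)$, $\mu>0$, and $\delta_0,\delta_{min}\in(0,\delta_{max}]$.
2. For $k=0,1,2,\dots$:
   - 2.1. Stop if $\chi_k=0$.
   - 2.2. Choose $H_k$, a step $s_k$ satisfying (4)–(6), and $\lambda_k^+$.
   - 2.3. If $pred(s_k;\rho_{k-1})\ge\rho_{k-1}V_k/2$, put $\rho_k=\rho_{k-1}$. Otherwise put $\rho_k=\mu-2(T_k+E_k)/V_k$.
   - 2.4. If $ared_k<\eta_1\,pred_k$, reject: $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and $\delta_{k+1}=\alpha_1\,norm(s_k)$.
   - 2.5. Otherwise accept: $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and $\max\{\delta_{min},\delta_k\}\le\delta_{k+1}\le\delta_{max}$.

We have set the stopping tolerance to zero. A trial multiplier is discarded together with a rejected step, as in the theory [3] on which [4] relies. Step 2.3 ensures that $\{\rho_k\}$ is nondecreasing and that

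$$pred_k\ge\tfrac12\rho_kV_k .\tag{8}$$

We make the following assumptions.

**A.1** All points $x_k$ and $x_k+s_k$ lie in an open convex set $\Omega$.

**A.2** The derivatives $\nabla f$ and $J$ exist and are Lipschitz continuous on $\Omega$.

**A.3** The matrix $C_y$ is nonsingular on $\Omega$, and $f,\nabla f,C,J,C_y^{-1}$ are bounded there.

**A.4** The sequences $\{D_k\}$, $\{\bar D_k\}$, $\{S_k\}$, and $\{S_k^{-1}\bar D_k\}$ are bounded.

These follow from the hypotheses of [4] other than the boundedness of $\{H_k\}$ and $\{\lambda_k\}$. In place of that hypothesis, we let $M_k,\Lambda_k\ge1$ be any nondecreasing sequences with

$$\|H_k\|\le M_k,\qquad \|\lambda_k\|,\ \|\lambda_k^+\|\le\Lambda_k .$$

Note that $2\le K_k\le2M_k\Lambda_k$.

The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the constants in A.2–A.4, (4), and (6), and on the scalar parameters of the algorithm. They never depend on $k$, $\epsilon$, $M_k$, or $\Lambda_k$. We write $A\lesssim B$ or $B\gtrsim A$ for $A\le\kappa B$.

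## 5. First–order convergence theory

Assumptions A.1–A.4 hold throughout this section, and both the coupled and decoupled approaches are covered. The first three lemmas are variants of estimates in [3] and [4], with the dependence on $M_k$ and $\Lambda_k$ displayed. Put $d_k=\min\{h_k,\delta_k\}$ and $h_k^+=\|C(x_k+s_k)\|$.

LEMMA 5.1. *At every iteration,*

$$\|s_k^{\mathsf n}\|\lesssim d_k,\qquad \|s_k^{\mathsf t}\|+\|s_k\|\lesssim\delta_k,\qquad V_k\gtrsim h_kd_k,\tag{9}$$

$$|E_k|\lesssim\Lambda_kh_k+M_kd_k^2,\tag{10}$$

$$h_k^+\le h_k-c\,d_k+\kappa\delta_k^2,\qquad h_k^2-(h_k^+)^2\lesssim V_k.\tag{11}$$

*If $s_k$ is rejected, then $\|s_k\|\lesssim\delta_{k+1}\le\alpha_1\delta_k$.*

*Proof.* Since $W_k$ and $S_k$ are bounded, $\|s_k^{\mathsf t}\|+\|s_k\|\lesssim norm(s_k)\le\delta_k$. Together with (4), this gives (9) and the last assertion. Estimate (10) follows from $\|\nabla_x\ell_k\|\lesssim\Lambda_k$ and $\|J_ks_k+C_k\|\le h_k$.

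By A.2, $h_k^+\le\|J_ks_k+C_k\|+\kappa\delta_k^2$. If $h_k>0$, then $h_k-\|J_ks_k+C_k\|\ge V_k/(2h_k)\gtrsim d_k$. This proves the first part of (11). For the second,
$$h_k^2-(h_k^+)^2\le\min\{h_k^2,\ 2h_k|h_k-h_k^+|\}\lesssim h_kd_k.\qquad\square$$

LEMMA 5.2. *There is a constant $c_0\in(0,1]$ such that, for every $\epsilon>0$, the conditions $\chi_k>\epsilon$ and $M_kh_k\le c_0\epsilon$ imply $T_k\gtrsim\epsilon\min\{\epsilon/M_k,\delta_k\}$.*

*Proof.* Let $\hat g=\bar D_k\bar g_k$. If $(g_k)_i$ and $(\bar g_k)_i$ are both negative or both nonnegative, then $(D_k)_{ii}=(\bar D_k)_{ii}$. Otherwise $|(g_k)_i|+|(\bar g_k)_i|=|(g_k-\bar g_k)_i|$. Hence
$$\|D_kg_k-\hat g\|\lesssim\|g_k-\bar g_k\|\lesssim M_kh_k,$$
and $\|\hat g\|\ge\epsilon/2$ if $c_0$ is small.

The vector $s_u=-t\bar D_k\hat g/\|\hat g\|$ satisfies the box constraints in (5) for $0\le t\le\sigma$. Moreover, $\|S_k^{-1}s_u\|+\|W_ks_u\|\lesssim t$. Therefore all of (5) holds for $0\le t\le c\delta_k$. Here we use $\delta_k\le\delta_{max}$ and, in the coupled approach, $r<1$. The model decrease at this vector is at least $t\|\hat g\|-\kappa M_kt^2$. Take $t=\min\{c\delta_k,\|\hat g\|/(2\kappa M_k)\}$ and apply (6). □

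In particular, $pred_k>0$. This follows from (8) if $h_k>0$, and from $pred_k=T_k$ if $h_k=0$.

LEMMA 5.3. *If $s_k$ is rejected, then*

$$pred_k\lesssim K_k\|s_k\|^2+\rho_k\|s_k\|^4.\tag{12}$$

*At every iteration,*

$$d_k\gtrsim h_k/K_k.\tag{13}$$

*Proof.* Omitting the index $k$, we have

$$\begin{aligned}pred-ared={}&f(x+s)-f-\nabla f^Ts-\tfrac12s^THs+(\lambda^+)^T(C(x+s)-C-Js)\\&+\rho\left(\|C(x+s)\|^2-\|C+Js\|^2\right).\end{aligned}$$

A rejection therefore implies $pred\lesssim K\|s\|^2+\rho h\|s\|^2+\rho\|s\|^4$. Uniformly in $\tau\in(0,1]$,
$$h\|s\|^2\lesssim\tau hd+\tau^{-2}\|s\|^4 .$$
For $h\le\delta$ this is Young's inequality. For $h>\delta$, use $\|s\|\lesssim\delta=d$ if $\|s\|\le\tau$, and $h\lesssim1$ if $\|s\|>\tau$. Since $\rho hd\lesssim pred$, a small fixed $\tau$ gives (12).

For a rejected step with $h>0$, (8), (9), and (12) yield $h\min\{h,\|s\|\}\lesssim K\|s\|^2$, where $s\ne0$. Thus $\delta_{k+1}\gtrsim\|s_k\|\gtrsim h_k/K_k\ge h_{k+1}/K_{k+1}$. A radius that does not follow a rejection is at least $\min\{\delta_0,\delta_{min}\}$. Since $h_k$ is bounded, (13) follows. □

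From now on, fix $\epsilon\in(0,1]$ and $N$ such that $\chi_k>\epsilon$ for all $k<N$. Only iterations $k<N$ are considered. Define the nonincreasing sequence

$$\gamma_k=\min\left\{\epsilon/K_k,\ (\epsilon/\rho_{k-1})^{1/3}\right\}.$$

LEMMA 5.4. *There is a constant $\theta>0$ such that $h_k\le\theta\epsilon\gamma_k/\Lambda_k$ implies*
$$\delta_k\gtrsim\gamma_k,\qquad \rho_k=\rho_{k-1},\qquad pred_k\gtrsim\epsilon\gamma_k .$$

*Proof.* We choose $c_1\le\min\{1,\delta_0,\delta_{min}\}$ first and $\theta\le c_0$ afterwards. Until they are fixed, hidden constants depend on neither.

Let $k'\le k$ be the iteration following the last acceptance before $k$, with $k'=0$ if there is none. By monotonicity, the hypothesis holds at each $j\in[k',k]$. We prove $\delta_j\ge c_1\gamma_j$ by induction. The case $j=k'$ is clear.

Suppose that $\delta_j\ge c_1\gamma_j$. Since $M_jh_j\le\theta\epsilon$, Lemma 5.2 and (10) give
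$$T_j\gtrsim\epsilon\min\{\gamma_j,\delta_j\}\ge c_1\epsilon\gamma_j,\qquad |E_j|\lesssim\Lambda_jh_j\le\theta\epsilon\gamma_j.$$
If $\theta/c_1$ is small, then $|E_j|\le T_j/2$. Hence $\rho_j=\rho_{j-1}$ and $pred_j\ge T_j/2$.

If $s_j$ is rejected, put $t=\|s_j\|/\gamma_j>0$. We have $K_j\le\epsilon/\gamma_j$ and $\rho_j\le\epsilon/\gamma_j^3$. So (12) gives $\min\{1,t\}\lesssim t^2+t^4$, that is, $t\gtrsim1$. Therefore $\delta_{j+1}\gtrsim\gamma_j\ge\gamma_{j+1}$, with a constant independent of $c_1$. Taking $c_1$ below this constant closes the induction. The three conclusions are those obtained above for $j=k$. □

LEMMA 5.5. *The penalty parameter satisfies*

$$\rho_k\lesssim K_k^{9/2}\epsilon^{-2}.\tag{14}$$

*A string of consecutive rejections ending at iteration $k$ has length at most $\kappa\log(K_k/\epsilon)$.*

*Proof.* It suffices to prove (14) when $\rho_k>\rho_{k-1}$. Then $h_k>\theta\epsilon\gamma_k/\Lambda_k$ by Lemma 5.4. From (9), (10), and (13),
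$$\rho_k\le\mu+\frac{2|E_k|}{V_k}\lesssim M_k+\frac{\Lambda_k}{d_k}\lesssim\frac{K_k^3}{\epsilon\gamma_k}\le\max\left\{K_k^4\epsilon^{-2},\ K_k^3\epsilon^{-4/3}\rho_k^{1/3}\right\}.$$
This implies (14), and hence $\gamma_k\gtrsim\epsilon K_k^{-3/2}$.

Use Lemma 5.4 when it applies and (13) otherwise. In both cases $\delta_k\gtrsim\epsilon^2K_k^{-7/2}$. Each rejection multiplies the radius by at most $\alpha_1$, which proves the second assertion. □

With unbounded multipliers, the merit values need not be bounded below, and the effect of penalty increases is harder to control. We deal with the penalty increases first.

LEMMA 5.6. *There is a constant $\vartheta\in(0,1]$ with the following property. If $R\le\rho_k\le(1+\vartheta)R$ and $s_k$ is accepted, then*
$$L(x_k,\lambda_k;R)-L(x_{k+1},\lambda_{k+1};R)\ge\tfrac12\eta_1\,pred_k .$$

*Proof.* The left side equals $ared_k-(\rho_k-R)(h_k^2-h_{k+1}^2)$. By (11) and (8), the subtracted term is at most $\kappa\vartheta RV_k\le2\kappa\vartheta\,pred_k$. Take $\vartheta$ small. □

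The sharp bound comes from averaging over many steps. By (11) and (13), there is a constant $c_2\in(0,1]$ such that

$$h_k^+\le(1-c_2/K)h_k+\kappa\delta_k^2\qquad\text{for all }K\ge K_k.\tag{15}$$

Given $R,M,\Lambda\ge1$, put
$$K=M+\Lambda,\qquad p=\lceil2K/c_2\rceil,\qquad l=\lceil(K/M)^{2/5}\rceil,\qquad B=\frac{R^{1/9}\epsilon^4}{(M\Lambda)^2}.$$
A *window* for $(R,M,\Lambda)$ is an interval of iterations that contains exactly $(2l+1)p$ accepted steps and on which
$$M_k\le M,\qquad\Lambda_k\le\Lambda,\qquad R\le\rho_k\le(1+\vartheta)R.$$

LEMMA 5.7. *The total decrease $\mathcal D$ of $L(\cdot,\cdot\,;R)$ over a window satisfies $\mathcal D\gtrsim B$.*

*Proof.* Rejections change neither $x$ nor $\lambda$. We therefore index the accepted steps of the window by $j=0,\dots,(2l+1)p-1$, and put $G_j=L(x_j,\lambda_j;R)$. By Lemma 5.6, $G_j$ decreases and
$$\mathcal D\gtrsim\sum_j pred_j\gtrsim R\sum_j V_j.$$
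Let $\gamma=\min\{\epsilon/K,(\epsilon/(2R))^{1/3}\}$, so that $\gamma\le\gamma_k$ in the window. From (14) and $M\Lambda\ge K/2$,

$$B\lesssim\epsilon^3K^{-3/2}\lesssim\epsilon\gamma .\tag{16}$$

*Step 1: $\mathcal D$ controls the infeasibility.* For $j\le2lp$ we claim that $h_j^2\lesssim V_j+\dots+V_{j+p-1}$. If $h_i\ge h_j/2$ for all $j\le i<j+p$, each of the $p\ge K$ terms is $\gtrsim h_j^2/K$ by (9) and (13). Otherwise, sum the second inequality of (11) until $h_i$ first falls below $h_j/2$. Consequently,

$$Rh_j^2\lesssim\mathcal D\quad(j\le2lp),\qquad\qquad R\sum_{i=0}^{2l}h_{ip}^2\lesssim\mathcal D.\tag{17}$$

Now suppose that $\mathcal D\le\tau B$ with $\tau\le1$. We derive a contradiction when $\tau$ is below a certain constant. No hidden constant depends on $\tau$.

*Step 2: reduction to one case.* By (16), no accepted step of the window can satisfy the hypothesis of Lemma 5.4. Hence $h_j\gtrsim\epsilon\gamma/\Lambda$ for all $j$, and (17) gives $\mathcal D\gtrsim R\epsilon^2\gamma^2/\Lambda^2$.

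If $\gamma=(\epsilon/(2R))^{1/3}$, this yields $\mathcal D\gtrsim R^{1/3}\epsilon^{8/3}/\Lambda^2\ge B$. If $\gamma=\epsilon/K$ and $M\ge\Lambda$, it yields $\mathcal D\gtrsim R\epsilon^4/(M\Lambda)^2\ge B$. Both are impossible for small $\tau$. Thus $\gamma=\epsilon/K$ and $\Lambda>M$, and so

$$h_j\gtrsim\epsilon^2/\Lambda^2,\qquad \mathcal D\lesssim\epsilon\gamma\lesssim\Lambda h_j\qquad\text{for all }j.\tag{18}$$

*Step 3: the radii are small.* Let $j\le2lp$. By (17), $h_j\lesssim\sqrt\tau\,\epsilon^2/(M\Lambda)$. Hence Lemma 5.2 applies, and (10) gives $|E_j|\lesssim\sqrt\tau\,\epsilon^2/M$. Also $pred_j\lesssim\tau B\lesssim\tau\epsilon^2/M$. Therefore
$$\epsilon\min\{\epsilon/M,\delta_j\}\lesssim T_j\le pred_j+|E_j|\lesssim\sqrt\tau\,\epsilon^2/M.$$
For small $\tau$ it follows that $\delta_j\lesssim\sqrt\tau\,\epsilon/M$ and $T_j\gtrsim\epsilon\delta_j$.

*Step 4: an exact penalty function decreases.* We have
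$$g_j^T(s_j)_u=-T_j-(s_j^{\mathsf t})^TH_j\left(s_j^{\mathsf n}+\tfrac12s_j^{\mathsf t}\right).$$
With A.2 and (9), this gives $f_{j+1}-f_j\le-T_j+\kappa d_j+\kappa M\delta_j^2$. Put $P_j=f_j+\kappa_4h_j$, where the constant $\kappa_4$ is so large that the first part of (11) absorbs the term $\kappa d_j$. By Step 3, for small $\tau$,
$$P_j-P_{j+1}\ge T_j-\kappa M\delta_j^2\gtrsim\epsilon\delta_j\qquad(j\le2lp).$$
By (17) and (18), $|P_j-G_j|\lesssim\Lambda h_j+Rh_j^2\lesssim\Lambda h_j$ for these $j$. Summing, and using (18) again, we get for $0\le i<i'\le2l$

$$\epsilon\sum_{j=ip}^{i'p-1}\delta_j\lesssim\mathcal D+\Lambda(h_{ip}+h_{i'p})\lesssim\Lambda(h_{ip}+h_{i'p}).\tag{19}$$

*Step 5: a discrete growth inequality.* Put $t_i=\Lambda\sqrt{h_{ip}}/\epsilon$, so that $t_i\gtrsim1$ by (18). Apply (15) $p$ times and take square roots. Since $(1-c_2/K)^p\le1/4$,
$$t_{i+1}\le\tfrac12t_i+\kappa\frac\Lambda\epsilon\sum_{j=ip}^{(i+1)p-1}\delta_j .$$
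Adding these inequalities and using (19), we obtain
$$t_i+\dots+t_{i'}\le2t_i+\kappa(t_i^2+t_{i'}^2)\lesssim(t_i+t_{i'})^2 .$$
Let $Y_i=t_{l-i}+\dots+t_{l+i}$. Then $Y_i-Y_{i-1}\gtrsim\sqrt{Y_i}$ for $1\le i\le l$. Hence $\sqrt{Y_i}-\sqrt{Y_{i-1}}\gtrsim1$, and $Y_l\gtrsim l^2$. By Hölder's inequality,
$$\sum_{i=0}^{2l}t_i^4\ge\frac{Y_l^4}{(2l+1)^3}\gtrsim l^5\ge\frac{\Lambda^2}{M^2}.$$
Finally, (17) gives
$$\mathcal D\gtrsim R\epsilon^4\Lambda^{-4}\sum_i t_i^4\gtrsim \frac{R\epsilon^4}{(M\Lambda)^2}\ge B.$$
This contradicts $\mathcal D\le\tau B$ for small $\tau$. □

To compensate for the missing lower bound on $L$, we compose it with the bounded increasing function
$$\Phi(G)=\int_{-\infty}^G(1+|t|)^{-10/9}\,dt\in(0,18).$$

LEMMA 5.8. *Over a window, $\Phi(L(\cdot,\cdot\,;R))$ decreases by at least $cB$.*

*Proof.* Keep the notation of the previous proof and let $Z=1+|G_0|$. By A.3 and (14), $Z\lesssim\Lambda+R\lesssim K^{9/2}\epsilon^{-2}$. Together with (16), this gives $BZ^{1/9}\lesssim1$.

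We claim that $\mathcal D\gtrsim BZ^{10/9}$. If $|G_0|\le1+2\sup_\Omega|f|$, this is Lemma 5.7. Otherwise $Z\lesssim\Lambda h_0+Rh_0^2$. Then (17) and $B\le R/\Lambda^2$ give
$$\mathcal D\gtrsim Rh_0^2\gtrsim\min\{RZ^2/\Lambda^2,\ Z\}\gtrsim BZ^{10/9}.$$

Choose $c$ so small that $d=cBZ^{10/9}\le\min\{\mathcal D,Z\}$. On $[G_0-d,G_0]$ we have $1+|t|\le2Z$. So $\Phi$ decreases by at least $d\,(2Z)^{-10/9}\gtrsim B$. □

We can now state the main results. With $K=M+\Lambda$, define

$$\omega(M,\Lambda,\epsilon)=M^{8/5}\Lambda^2K^{7/5}\log(K/\epsilon)=(M\Lambda)^2\,K\,(K/M)^{2/5}\log(K/\epsilon).\tag{20}$$

THEOREM 5.1. *Let A.1–A.4 hold and let $0<\epsilon\le1$. If the iterates of Algorithm 4.1 satisfy $\chi_k>\epsilon$ for all $k<N$, where $N\le\infty$, then*

$$\sum_{k<N}\frac1{\omega(M_k,\Lambda_k,\epsilon)}\le\kappa\,\epsilon^{-4}.\tag{21}$$

*In particular, if $M_k\le M$ and $\Lambda_k\le\Lambda$ for all $k$, then $N\le\kappa\,\epsilon^{-4}\omega(M,\Lambda,\epsilon)$.*

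*Proof.* We may take $N$ finite. Partition the iterations in two ways.

- *Block* $j\ge0$ consists of the $k$ with $R_j\le\rho_k<R_{j+1}$, where $R_j=\rho_{-1}(1+\vartheta)^j$.
- *Level* $i\ge0$ consists of the $k$ with $2^i\le M_k\Lambda_k<2^{i+1}$.

Blocks and levels are intervals. Call a nonempty intersection of a block and a level a *segment*.

Consider a segment in block $j$, and let $M,\Lambda$ be the values of $M_k,\Lambda_k$ at its last iteration. Throughout the segment, $M/2\le M_k\le M$ and $\Lambda/2\le\Lambda_k\le\Lambda$. Cut from it as many disjoint windows for $(R_j,M,\Lambda)$ as possible, say $n_w$. It then has fewer than $(n_w+1)(2l+1)p$ accepted steps. By Lemma 5.5 and (20), its contribution to the sum in (21) is at most
$$\kappa\,\frac{(n_w+1)\,lp\,\log(K/\epsilon)}{\omega(M,\Lambda,\epsilon)}\lesssim\frac{n_w}{(M\Lambda)^2}+\frac1{(M\Lambda)^2}.$$

Along block $j$, the quantity $\Phi(L(x_k,\lambda_k;R_j))$ is nonincreasing and lies in $(0,18)$. By Lemma 5.8, the terms $n_w/(M\Lambda)^2$ from this block add up to at most $\kappa\epsilon^{-4}R_j^{-1/9}$. Their sum over all blocks is $\lesssim\epsilon^{-4}$.

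By (14), level $i$ meets at most $\kappa(i+1+\log(1/\epsilon))$ blocks. So the terms $1/(M\Lambda)^2$ add up to at most
$$\kappa\sum_{i\ge0}4^{-i}\left(i+1+\log(1/\epsilon)\right)\lesssim\epsilon^{-4}.\qquad\square$$

THEOREM 5.2. *Let A.1–A.4 and (2) hold. Then Algorithm 4.1 either stops at a KKT point or satisfies*
$$\liminf_k\ \left(\|D_kW_k^T\nabla f_k\|+\|C_k\|\right)=0 .$$

*Proof.* Otherwise there is $\epsilon\in(0,1]$ with $\chi_k>\epsilon$ for all $k$. Since $K_k\ge2$, the ratio $\log(K_k/\epsilon)/\log K_k$ is bounded in $k$. Then (21) with $N=\infty$ contradicts (2). □

REMARK 5.1. Bounded sequences satisfy (2), so Theorem 5.2 contains [4, Theorem 6.2]. The adjoint multipliers $-C_y^{-T}\nabla_yf$ are bounded, so $\|H_k\|=O(k^{1/3})$ suffices with them. The estimate $-C_y(x_k)^{-T}((H_ks_k^{\mathsf n})_y+\nabla_yf_k)$ proposed in [4, (36)] is $O(M_k)$, so $\|H_k\|=O(k^{1/5})$ suffices with it.

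## 6. Worst–case trial steps and multiplier estimates

We now construct runs that attain (21). We use the decoupled approach with $S_k=I$. The scalar parameters of the algorithm are arbitrary but fixed, and all constants in this section depend on them alone. Put

$$\rho=\rho_{-1},\qquad\eta=\eta_1,\qquad\underline\delta=\min\{\delta_0,\delta_{min}\},\qquad\kappa_*=\max\{16\rho r/\eta,\ 1/(\alpha_1r)\}.$$

After each acceptance we set the radius to $\delta_{max}$. We assume $0<\epsilon\le\epsilon_0$, where the small constant $\epsilon_0\le1$ is chosen last. The index $k$ is omitted, and a subscript $+$ refers to the trial point.

**6.1. The test problem.** Identify $\mathbb R^2$ with $\mathbb C$. With $y\in\mathbb C$ and $u=(v,w,z)\in\mathbb R\times\mathbb R\times\mathbb C$, consider

$$\text{minimize }\ \epsilon v\qquad\text{subject to }\ y-z^2=0,\tag{22}$$

with all bounds infinite. Here $C_y=I$, $D=\bar D=I$, and $g=(\epsilon,0,0)$. We keep $h>0$, so that $\chi=\epsilon+h>\epsilon$.

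The matrices $H$ are diagonal, with entries $0,H_v,H_w,H_z$ on $y,v,w,z$. Thus $\bar g=g$ and $T=-\epsilon s_v-\frac12s^THs$. The maximum in (6) equals $\epsilon\delta$ if $H_v=0$, and it is at most $\epsilon^2/(2H_v)$ if $H_v>0$. All our steps will satisfy (6) with $\beta=1/\sqrt2$.

Let $\xi=C/h$ and take $(s^{\mathsf n})_y=-t\xi$, with $0<t<h$ and $t\le r\delta$. Then $ht\le V\le2ht$. We will always have $t\ge\min\{h/2,\ r\delta,\ \delta/(2\kappa_*)\}$, so (4) holds with fixed constants.

Given $\zeta\ge0$, choose $s_z$ with $-s_z^2=\zeta\xi'$, where $\xi'=\pm\mathrm i\xi$. For $\zeta>0$ there are four choices, and they differ by right angles. Take one within an angle $\pi/4$ of $-z$, or any one if $z=0$. Then $|z+s_z|\le\max\{|z|,|s_z|\}$. Likewise choose the sign of $s_w$ so that $ws_w\le0$. Starting from $w=z=0$, all trial points then satisfy $|w|,|z|\le\delta_{max}$.

The new constraint value is $C_+=(h-t)\xi+\zeta\xi'$, with $\xi'\perp\xi$. Write $\lambda^+=\pi\xi+\pi'\xi'$ with real coefficients $\pi,\pi'$, and put $e=\lambda^TC$. Substitution in (7) gives

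$$\begin{aligned}pred&=A-\tfrac12s^THs, & h_+^2&=(h-t)^2+\zeta^2,\\ ared&=A-\pi'\zeta-\rho\zeta^2,\qquad & e_+&=\pi(h-t)+\pi'\zeta,\end{aligned}\tag{23}$$

where $A=e+\rho V-\epsilon s_v-\pi(h-t)$.

**6.2. Rejected and accepted steps.** Fix positive integers $M$ and $\Lambda$, let $K=M+\Lambda$, and define

$$\nu=\max\{1,\Lambda/M\}^{2/5},\qquad h^*=\frac{\epsilon^2}{M\Lambda},\qquad h^\circ=\frac{h^*}{\sqrt\nu}.$$

Then $\epsilon^2/(K\Lambda)\le h^\circ\le h^*$. If $\Lambda>M$, we also have

$$\sqrt{h^\circ}=\epsilon\nu/\Lambda,\qquad \epsilon\sqrt{h^*}\le\nu\epsilon\sqrt{h^\circ}=\Lambda h^\circ.\tag{24}$$

Call $(x,\lambda)$ *regular* if $h^\circ/2\le h\le h^*$ and $|e|\le\kappa_e\Lambda h^\circ$. The constant $\kappa_e$ is fixed in Lemma 6.3. Call an iteration *admissible* if (4)–(6) hold with the constants above, $\|H\|\le M$, $\|\lambda^+\|\lesssim\Lambda$, and the penalty parameter stays equal to $\rho$.

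LEMMA 6.1. *Let $(x,\lambda)$ be regular, let the current radius be at least $\underline\delta$, and let $\kappa_*h/K\le\hat\delta\le\underline\delta$. Then admissible rejected iterations bring the radius into $(\alpha_1\hat\delta,\hat\delta]$. Their number is at least $\log(\underline\delta/\hat\delta)/\log(1/\alpha_1)$.*

*Proof.* While $\delta>\hat\delta$, take
$$t=\min\{h/2,r\delta\},\quad s_v=-\delta/\sqrt2,\quad s_w=0,\quad\zeta=\delta^2/2,$$
$$H_v=H_w=0,\quad H_z=-M,\quad\pi'=\Lambda .$$
Then $norm(s)=\delta$ and $T\ge\epsilon\delta/\sqrt2$. Also $\rho V\le2\rho rh\delta\le\eta K\delta^2/8$.

If $\delta\ge8\epsilon/(\eta K)$, let $\pi(h-t)=e$, so that $A=\rho V+\epsilon\delta/\sqrt2$. Otherwise let $\pi(h-t)=e+\epsilon\delta/\sqrt2$, so that $A=\rho V$. In the second case $\epsilon\delta\lesssim\epsilon^2/K\lesssim\Lambda h$. Hence in both cases
$$|\pi|\lesssim\Lambda,\qquad 0<\rho V\le A\le\eta K\delta^2/4.$$

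By (23), $pred=A+M\delta^2/4\ge\rho V$, so the penalty parameter is unchanged. Moreover,
$$ared-\eta\,pred\le(1-\eta)A-\Lambda\delta^2/2-\eta M\delta^2/4<0 .$$
The step is rejected, and the radius becomes $\alpha_1\delta$. □

LEMMA 6.2. *Let $(x,\lambda)$ be regular and let the current radius be at least $\underline\delta$. Each of the following outcomes can be produced by admissible iterations, of which only the last is accepted.*

(a) *A slow step, with $\zeta=0$, $h_+=(1-\frac1{2K})h$, and $|e_+-e|\lesssim\epsilon h/K$. It is preceded by at least $c\log(K/\epsilon)$ rejections.*

(b) *If $\Lambda>M$, a transfer to either $h_+\in\{h^\circ,h^*\}$, with $|e_+-e|\lesssim\epsilon\sqrt{h_+}$.*

(c) *If $h\ge h^*/2$, a reset to any $h_+\in[h^*/4,h^*]$, with $e_+=0$.*

*The bounds on $|e_+-e|$ do not involve $\kappa_e$. In all cases $\zeta\le h_+$ and*

$$f_++e_+=f+e-\frac{\rho\zeta^2}{1-\eta}.\tag{25}$$

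*Proof.* In each case we arrange that

$$pred=\rho V+\frac{\rho\zeta^2}{1-\eta},\qquad ared=pred-\rho\zeta^2.\tag{26}$$

Then the penalty parameter is unchanged and the step is accepted.

In (a) and (b) we first apply Lemma 6.1 with a target $\hat\delta$ given below. We then take $H=0$, $s_v=-\delta/\sqrt2$, $s_w=0$, $\pi'=0$, and
$$\pi(h-t)=e+\epsilon\delta/\sqrt2-\rho\zeta^2/(1-\eta).$$
By (23) this number is $e_+$, and (25) and (26) hold.

For (a), let $\hat\delta=\kappa_*h/K$, $t=h/(2K)$, and $\zeta=0$. For small $\epsilon$ we have $\hat\delta\le\underline\delta\,\epsilon/K$, which gives the number of rejections. Also $\delta/(2\kappa_*)\le t\le r\delta$. Finally $|e_+-e|\le\kappa_*\epsilon h/K$, and so $|\pi|\lesssim\Lambda$.

For (b), let
$$\hat\delta=2\sqrt{h_+}/\alpha_1,\qquad h-t=\tfrac12\min\{h,h_+\},\qquad\zeta^2=h_+^2-(h-t)^2.$$
By (24), $h\le\epsilon^2/\Lambda\le\epsilon\sqrt{h_+}$. Also $\sqrt{h_+}\le\epsilon$. So for small $\epsilon$, Lemma 6.1 applies and $h/2\le t\le r\delta$. Since $\zeta\le h_+\le\delta^2/4$, the step lies in the trust region. Further, $|e_+-e|\lesssim\epsilon\sqrt{h_+}+h_+^2\lesssim\epsilon\sqrt{h_+}\le\Lambda h^\circ$. As $h-t\ge h^\circ/4$, we get $|\pi|\lesssim\Lambda$.

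For (c), no rejections are used. Let $h-t=h_+/4$ and $\zeta=\sqrt{15}\,h_+/4$, so that $t\ge h/2$. Take $H_v=M$, $H_w=-M$, $H_z=0$, and
$$\epsilon s_v=e-\frac{\rho\zeta^2}{1-\eta},\qquad|s_w|=|s_v|+\frac\epsilon M,\qquad\pi'\zeta=-\pi(h-t)=\tfrac12s^THs .$$
Then $e_+=0$, and (23) gives (25) and (26).

Regularity implies $|s_v|\lesssim\epsilon/M$. Hence $norm(s)\lesssim\epsilon$, and the step lies in the trust region for small $\epsilon$. Finally,
$$-\tfrac12s^THs=\epsilon|s_v|+\frac{\epsilon^2}{2M}.$$
This shows that $T\ge\epsilon^2/(2M)$ and that $|\pi|+|\pi'|\lesssim\epsilon^2/(Mh^*)=\Lambda$. □

**6.3. Cycles.** A *cycle* for $(M,\Lambda)$ starts with $h=h^*$ and $e=0$.

- If $\Lambda\le M$, it consists of $K$ slow steps and a reset.
- If $\Lambda>M$, it consists of $\lceil\nu\rceil$ rounds, then a transfer to $h^*$, and then a reset. Each round is a transfer to $h^\circ$ followed by $K$ slow steps.

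LEMMA 6.3. *For a suitable $\kappa_e$, every cycle can be carried out. It takes at least $c\,\omega(M,\Lambda,\epsilon)/(M\Lambda)^2$ iterations. During the cycle $f+e$ is nonincreasing and falls by at most $\kappa\epsilon^4/(M\Lambda)^2$.*

*Proof.* Since $(1-\frac1{2K})^K\ge\frac12$, we have $h^\circ/2\le h\le h^*$ up to the reset, and $h\ge h^*/2$ when the reset is made.

If $\Lambda\le M$, the total variation of $e$ before the reset is $\lesssim\epsilon h^\circ\le\Lambda h^\circ$. If $\Lambda>M$, then by (24) it is
$$\lesssim\nu\left(\epsilon\sqrt{h^\circ}+\epsilon h^\circ\right)+\epsilon\sqrt{h^*}\lesssim\Lambda h^\circ.$$
These constants do not involve $\kappa_e$. Taking $\kappa_e$ larger than both, we see by induction that every step starts from a regular pair.

There are at least $\nu K\ge(K/(2M))^{2/5}K$ slow steps. So Lemma 6.2(a) and (20) give the number of iterations. The accepted steps satisfy
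$$\sum\zeta^2\le\lceil\nu\rceil(h^\circ)^2+2(h^*)^2\le4(h^*)^2,$$
and (25) gives the last assertion. □

THEOREM 6.1. *Fix the scalar parameters of Algorithm 4.1. There are $\epsilon_0,\kappa>0$ with the following property. Let $M_k,\Lambda_k\ge1$ be any nondecreasing sequences, let $0<\epsilon\le\epsilon_0$, and let $N\le\infty$ satisfy*
$$\sum_{k<N}\frac1{\omega(M_k,\Lambda_k,\epsilon)}\le\epsilon^{-4}.$$
*Then the decoupled algorithm has a run on (22) such that, for all $k<N$,*
$$\chi_k>\epsilon,\qquad\|H_k\|\le M_k,\qquad\|\lambda_k\|,\|\lambda_k^+\|\le\kappa\Lambda_k,\qquad\rho_k=\rho_{-1}.$$
*These iterations satisfy (4)–(6) and A.1–A.4 with a bounded set $\Omega$. The constants in (4), (6), and A.2–A.4 depend only on the fixed parameters.*

*If (2) fails, one may take $N=\infty$ for all sufficiently small $\epsilon$.*

*Proof.* Start from $u_0=0$, $y_0=\epsilon^2$, $\lambda_0=0$, and $M=\Lambda=1$, and perform cycles one after another. Suppose that a cycle ends at iteration $k$. For the next cycle, double $M$ if $2M\le M_k$, and double $\Lambda$ if $2\Lambda\le\Lambda_k$. The new value of $h^*$ is at least a quarter of the old one, and we use it as the target of the reset at iteration $k$.

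At all times $M\le M_k$ and $\Lambda\le\Lambda_k$, which gives the bounds on the Hessians and multipliers. It remains to find $\Omega$.

Consider the cycles completed before iteration $N$. Those followed by a doubling have distinct powers of two as their values of $M\Lambda$. By Lemma 6.3, together they lower $f+e$ by at most $\kappa\epsilon^4$.

In any other completed cycle, $M_k<2M$ and $\Lambda_k<2\Lambda$ throughout. By Lemma 6.3, such a cycle lowers $f+e$ by at most
$$\kappa\epsilon^4\sum_{k\text{ in the cycle}}\frac1{\omega(M_k,\Lambda_k,\epsilon)}.$$
A final incomplete cycle contributes at most $\kappa\epsilon^4$.

The hypothesis now gives $|f_k+e_k|\lesssim1$ for $k<N$. Since $|e_k|\lesssim\epsilon^2$, we get $|\epsilon v_k|\lesssim1$. At all trial points $w$, $z$, and $C$ are bounded by constants, and hence so is $y=C+z^2$. We may therefore take
$$\Omega=\{x:\ |\epsilon v|,|w|,|z|,|y|<\kappa\}.$$
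On this set A.2–A.4 hold with constants independent of $\epsilon$.

The last assertion follows from $\omega(M_k,\Lambda_k,\epsilon)\ge\omega(M_k,\Lambda_k,1)$. □

Condition (2) is unchanged when $\Lambda_k$ is multiplied by a constant. Theorems 5.2 and 6.1 therefore show that (2) is necessary and sufficient for convergence of the whole family with Hessians $O(M_k)$ and multipliers $O(\Lambda_k)$. Since $\Omega$ is bounded, $f$ can be modified outside $\Omega$ so that the problem has a minimizer, without affecting the run.

With $M_k=\Lambda_k=1$, Theorem 6.1 gives runs of at least $c\,\epsilon^{-4}\log(1/\epsilon)$ iterations, which matches Theorem 5.1. The worst case is taken over problems sharing the constants in A.2–A.4. The problem and the diameter of $\Omega$ depend on $\epsilon$.

## 7. An example with standard steps

The steps of Section 6 were designed to be slow. The factor $\epsilon^{-4}$, however, already appears with a constant multiplier, the identity as reduced Hessian, and exact solutions of both subproblems.

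Let $y,z,v$ be real, let $\rho=\rho_{-1}$, and consider
$$\text{minimize }\ y-\sqrt{2\rho}\,\epsilon^2v\qquad\text{subject to }\ y-z^2=0,$$
without bounds on the controls $(z,v)$. Take $\lambda_k=\lambda_k^+=-\frac12$ and $H_k=\operatorname{diag}(0,1,1)$. Start at $z=\epsilon/2$, $v=0$, $y=z^2-\epsilon^2$.

For small $\epsilon$ the trust region is inactive. The exact steps are $(s^{\mathsf n})_y=\epsilon^2$ and $s_u=-g=(-2z,\sqrt{2\rho}\,\epsilon^2)$. They reverse the sign of $z$ and leave $y$ and $C=-\epsilon^2$ unchanged. At every iteration,
$$T=\tfrac12\epsilon^2+\rho\epsilon^4,\qquad E=-\tfrac12\epsilon^2,\qquad V=\epsilon^4,\qquad ared=pred=2\rho\epsilon^4 .$$
All steps are accepted, the penalty parameter never changes, and $\chi_k>\epsilon$. During the first $\lfloor\epsilon^{-4}\rfloor$ iterations, $f$ falls by at most $2\rho$. The term $E$ cancels the leading part of $T$, and the test in Step 2.3 does not detect this.

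## 8. Conclusions

Under A.1–A.4, the boundedness of the Hessian approximations and multiplier estimates in the first–order theory of [4] can be replaced by the growth condition (2). No weaker condition on their orders of growth suffices for the whole family. The accompanying iteration bound (21) is sharp up to constant factors.

As in [4], the conclusion concerns a subsequence of the iterates. The lower bounds use the freedom that the family leaves in the choice of steps and multipliers. A particular implementation, such as one with adjoint multipliers and exact quasi–normal steps, may tolerate faster growth. Its exact threshold is not determined here.

## References

[1] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[2] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *Worst–case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

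[3] J. E. Dennis, M. El–Alem, and M. C. Maciel, *A global convergence theory for general trust–region–based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[4] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust–region interior–point algorithms for a class of nonlinear programming problems*, Tech. Rep. CRPC–TR95512–S, Rice University, 1995.

[5] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust–region interior–point SQP algorithms for a class of nonlinear programming problems*, SIAM J. Control Optim., 36 (1998), pp. 1750–1794.

[6] N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second–order complexity guarantees for equality constrained optimization*, arXiv:2604.02747.

[7] Y. Diouane, M. L. Habiboullah, and D. Orban, *Complexity of trust–region methods in the presence of unbounded Hessian approximations*, arXiv:2408.06243.

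[8] M. El–Alem, *A global convergence theory for the Celis–Dennis–Tapia trust–region algorithm for constrained optimization*, SIAM J. Numer. Anal., 28 (1991), pp. 266–290.

[9] M. El–Alem, *A global convergence theory for Dennis, El–Alem, and Maciel's class of trust–region algorithms for constrained optimization without assuming regularity*, SIAM J. Optim., 9 (1999), pp. 965–990.

[10] F. A. M. Gomes, M. C. Maciel, and J. M. Martínez, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Programming, 84 (1999), pp. 161–200.

[11] M. Heinkenschloss and D. Ridzal, *A matrix–free trust–region SQP method for equality constrained optimization*, SIAM J. Optim., 24 (2014), pp. 1507–1541.

[12] M. Heinkenschloss and L. N. Vicente, *Analysis of inexact trust–region SQP algorithms*, SIAM J. Optim., 12 (2001), pp. 283–302.

[13] G. Leconte and D. Orban, *Complexity of trust–region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151.

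[14] M. J. D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Programming, 29 (1984), pp. 297–303.

[15] O. Smee and F. Roosta, *Primal–dual inexact Newton–MR for nonconvex optimization with equality constraints*, arXiv:2609.09683.

[16] Ph. L. Toint, *Global convergence of a class of trust–region methods for nonconvex minimization in Hilbert space*, IMA J. Numer. Anal., 8 (1988), pp. 231–252.

[17] Y. Yuan, *Conditions for convergence of trust region algorithms for nonsmooth optimization*, Math. Programming, 31 (1985), pp. 220–228.
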